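# A short convergence proof for the T-NAM method in TDoA localization, with its exceptional case

Claude

*Autonomous unpublished manuscript*

**Keywords:** global convergence, non-smooth optimization, FISTA, Łojasiewicz inequality, time difference of arrival

## Abstract

T-NAM is a method of Gur, Amar and Sabach for least squares Time-Difference-of-Arrival (TDoA) source localization. Their main theorem states that every bounded sequence it generates converges to a critical point. We give a short new analysis, for non-negative measurements and distinct sensors that are either non-collinear or two in number (in dimension at least two). It allows any positive numbers of inner iterations and needs neither error sequences nor the non-smooth Kurdyka–Łojasiewicz theory. We prove that every bounded sequence converges, and that its limit is critical unless the iterates stop exactly at the reference sensor and the data satisfy an explicit condition. This exception does occur, so the theorem as printed is false. We prove it for all data for which it is true. We also prove it for all data once a free unit vector in the method is suitably chosen.

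## 1. Introduction

In TDoA localization, one estimates the position of an emitter from the differences between the times at which its signal reaches several sensors. The associated least squares problem is neither convex nor smooth. Gur, Amar and Sabach [1] proposed the T-NAM method for it, in which FISTA [2] is run repeatedly on a convex upper bound of the objective.

Their analysis treats each FISTA run as an inexact minimization, and makes the errors summable by letting the runs grow exponentially in length. We instead compare a run with its own first step. The length of that step controls the decrease of the objective, the total displacement, and the gradient away from the sensors. No error terms arise.

The rest of this section describes the problem, earlier work and our results. Section 2 recalls T-NAM, Section 3 proves the convergence theorem, Section 4 gives a counterexample to the printed statement, and Section 5 concludes. The auxiliary results are proved in the appendices.

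### 1.1. Least squares problem formulation

Let $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^n$ be the sensors, with $\mathbf p_1$ the reference sensor. As in [1], the measurements satisfy $d_2,\dots,d_N\ge0$. Both the problem and the method commute with translations, so **we take $\mathbf p_1=\mathbf 0$ throughout**. The problem is

$$\min_{\mathbf s\in\mathbb R^n}F(\mathbf s)\equiv\frac12\sum_{i=2}^Nf_i^2(\mathbf s),\qquad f_i(\mathbf s)\equiv\|\mathbf s-\mathbf p_i\|-\|\mathbf s\|-d_i.\tag{LS}$$

A vector $\mathbf v$ is a Fréchet sub-gradient of $F$ at $\mathbf s$ if $F(\mathbf x)\ge F(\mathbf s)+\mathbf v^T(\mathbf x-\mathbf s)+o(\|\mathbf x-\mathbf s\|)$. The limiting sub-differential $\partial F(\mathbf s)$ consists of all limits of Fréchet sub-gradients at points tending to $\mathbf s$. Its graph is closed, by a diagonal argument. A point is *critical* if $\mathbf 0\in\partial F(\mathbf s)$. Away from the sensors, $F$ is real-analytic and $\partial F=\{\nabla F\}$.

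### 1.2. Existing works

The relevant works fall into three groups.

#### 1.2.1. Nested methods

The only earlier analysis of T-NAM known to us is that of [1]. It invokes a general theorem of Gur, Sabach and Shtern [3] on descent with summable errors, a framework that is developed for nested FISTA in [4]. Repetti and Wiaux [5] prove convergence of a different nested method, which applies a bounded number of non-accelerated steps to each upper bound.

#### 1.2.2. Restarted FISTA

It is known that FISTA never exceeds its initial objective value. Fercoq and Qu [6] use this fact to show that, for convex problems with quadratic growth, restarting at any frequency gives linear convergence. They also bound distances by the length of one proximal gradient step. These are the closest precedents for our Proposition 1. The energy in its proof is standard and appears, for example, in [7].

#### 1.2.3. Descent methods for analytic functions

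We use one non-elementary result, the classical gradient inequality of Łojasiewicz [8]:

> If $F$ is real-analytic near $\bar{\mathbf s}$, then there are $c>0$ and $\theta\in(0,1)$ such that $|F(\mathbf s)-F(\bar{\mathbf s})|^\theta\le c\|\nabla F(\mathbf s)\|$ for all $\mathbf s$ near $\bar{\mathbf s}$.

The argument that turns it into convergence of iterates follows Absil, Mahony and Andrews [9]. We reproduce it in full.

### 1.3. Our contributions

The following results hold under Assumption 1 below, which is implied by the assumption of [1].

1. Every bounded T-NAM sequence converges, for arbitrary numbers $j_k\ge1$ of inner iterations.
2. Its limit is critical, with one possible exception: the iterates stop at $\mathbf p_1$ and the data satisfy condition (E) below.
3. The exception cannot be removed. The conclusion of [1, Theorem 1] holds for all bounded sequences *if and only if* (E) fails. A choice of default vector that [1] permits always makes (E) fail.

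**Table 1.** The two analyses.

| | [1] | This paper |
|---|---|---|
| Inner iterations | exponentially growing | any $j_k\ge1$ |
| Function analyzed | lifted function $\Psi(\mathbf s,\mathbf u)$ | $F$ itself |
| Use of FISTA's $O(1/j^2)$ rate | yes | no |
| Error sequences | two | none |
| External convergence tool | [3, Theorem 1] | classical Łojasiewicz inequality |
| Limit at $\mathbf p_1$ | proof omitted | settled |

## 2. The T-NAM algorithm

This section restates the construction of [1]. Put $d\equiv\sum_{i=2}^Nd_i$. For unit vectors $\mathbf u=(\mathbf u_1,\dots,\mathbf u_N)$, let $\Psi(\mathbf s,\mathbf u)\equiv q(\mathbf s,\mathbf u)+d\|\mathbf s\|$, where

$$q(\mathbf s,\mathbf u)\equiv\sum_{i=2}^N\left[\frac{\|\mathbf s-\mathbf p_i\|^2+\|\mathbf s\|^2+d_i^2}{2}+\mathbf u_i^T(\mathbf s-\mathbf p_i)\left(\mathbf u_1^T\mathbf s+d_i\right)\right].\tag{1}$$

Fix a unit *default vector* $\mathbf e$. Define $\bar{\mathbf u}_i(\mathbf p_i)\equiv\mathbf e$ for every $i$, and otherwise

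$$\bar{\mathbf u}_1(\mathbf s)\equiv\frac{\mathbf s}{\|\mathbf s\|},\qquad\bar{\mathbf u}_i(\mathbf s)\equiv-\frac{\mathbf s-\mathbf p_i}{\|\mathbf s-\mathbf p_i\|}\quad(i\ge2).$$

Replacing the product in (1) by $-\|\mathbf s-\mathbf p_i\|(\|\mathbf s\|+d_i)$ turns $\Psi$ into $F$. Since $d_i\ge0$, the Cauchy–Schwarz inequality gives

$$F(\mathbf s)\le\Psi(\mathbf s,\mathbf u),\qquad F(\mathbf s)=\Psi(\mathbf s,\bar{\mathbf u}(\mathbf s)).\tag{2}$$

Given $\mathbf s^k$, write $\mathbf u^k\equiv\bar{\mathbf u}(\mathbf s^k)$, $q_k\equiv q(\cdot,\mathbf u^k)$ and $\Psi_k\equiv\Psi(\cdot,\mathbf u^k)$. Let $\mathbf H^k$ be the Hessian of the quadratic $q_k$. Choose $L^k$ with $\|\mathbf H^k\|\le L^k\le\Lambda\equiv4(N-1)$, and let

$$T_k(\mathbf y)\equiv\operatorname*{argmin}_{\mathbf x}\left\{\nabla q_k(\mathbf y)^T\mathbf x+\frac{L^k}{2}\|\mathbf x-\mathbf y\|^2+d\|\mathbf x\|\right\}.$$

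The point $\mathbf x=T_k(\mathbf y)$ is characterized by

$$L^k(\mathbf y-\mathbf x)-\nabla q_k(\mathbf y)=d\boldsymbol\xi\quad\text{for some }\boldsymbol\xi\text{ with }\|\boldsymbol\xi\|\le1\text{ and }\mathbf x=\|\mathbf x\|\boldsymbol\xi.\tag{3}$$

In particular, $T_k(\mathbf y)=\mathbf 0$ if and only if $\|L^k\mathbf y-\nabla q_k(\mathbf y)\|\le d$.

**Algorithm 1 (T-NAM).** Start from any $\mathbf s^0$. For each $k\ge0$:

1. Choose $j_k\ge1$, and set $\mathbf s^{k,0}=\mathbf y^{k,0}=\mathbf s^k$ and $t_0=1$.
2. For $j=0,\dots,j_k-1$, compute
$$\mathbf s^{k,j+1}=T_k(\mathbf y^{k,j}),\qquad t_{j+1}=\frac{1+\sqrt{1+4t_j^2}}{2},\qquad\mathbf y^{k,j+1}=\mathbf s^{k,j+1}+\frac{t_j-1}{t_{j+1}}\left(\mathbf s^{k,j+1}-\mathbf s^{k,j}\right).$$
3. Set $\mathbf s^{k+1}=\mathbf s^{k,j_k}$.

**Remark 1.** The two values of $L^k$ proposed in [1] are $\|\mathbf H^k\|$ and $\Lambda$. The default vector there is $\mathbf e_1=(1,0,\dots,0)$, and other choices are expressly allowed. Like the analysis in [1], ours takes it to have unit length.

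## 3. Global convergence of T-NAM

**Assumption 1.** The sensors are distinct and $n\ge2$. Either the sensors are not collinear, or $N=2$.

The behavior at the reference sensor depends on

$$r_i\equiv\|\mathbf p_i\|,\qquad R\equiv\sum_{i=2}^Nr_i,\qquad\mathbf g\equiv\sum_{i=2}^N(d_i-r_i)\frac{\mathbf p_i}{r_i},$$

through the condition

$$\|\mathbf g-R\mathbf e\|\le d\quad\text{and}\quad\|\mathbf g\|>|R-d|.\tag{E}$$

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\{\mathbf s^k\}_{k\ge0}$ be a bounded sequence generated by T-NAM, with arbitrary $j_k\ge1$.*

*(i) The sequence converges to some $\mathbf s^*$.*

*(ii) The point $\mathbf s^*$ is critical for $F$, unless (E) holds and $\mathbf s^k=\mathbf p_1$ for all large $k$.*

*(iii) If (E) holds, then $\mathbf p_1$ is not critical, and the sequence started at $\mathbf p_1$ is constant.*

**Corollary 1.** *Under Assumption 1, every bounded T-NAM sequence converges to a critical point of $F$ in each of the following cases:*

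*(a) $\mathbf e=-\mathbf g/\|\mathbf g\|$, or $\mathbf g=\mathbf 0$;*

*(b) $d_i\le\|\mathbf p_i-\mathbf p_1\|$ for all $i\ge2$;*

*(c) $N=2$.*

**Proof.** If $\mathbf e=-\mathbf g/\|\mathbf g\|$, the first inequality in (E) reads $\|\mathbf g\|\le d-R$, which contradicts the second. In the other cases $\|\mathbf g\|\le|R-d|$. So (E) fails. □

We now collect the tools for Theorem 1, all under Assumption 1. The two lemmas are proved in Appendix A. The first is a counterpart of [1, Lemma 1].

**Lemma 1.** *We have $\mathbf 0\preceq\mathbf H^k\preceq\Lambda\mathbf I$ and $\|\mathbf H^k\|\ge2$. If the sensors are not collinear and $\{\mathbf s^k\}$ is bounded, then $\mathbf H^k\succeq\sigma\mathbf I$ for some $\sigma>0$ and all $k$.*

**Lemma 2.** *The point $\mathbf p_1$ is critical if $\|\mathbf g\|=|R-d|$ or $\|\mathbf g\|\le d-R$. It is not critical if $\|\mathbf g\|>|R-d|$.*

The central estimates, proved in Appendix B, are stated in terms of the length of the first inner step,

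$$\delta_k\equiv\|\mathbf s^{k,1}-\mathbf s^k\|.$$

If $\delta_k=0$, then Algorithm 1 shows that all inner iterates of that run equal $\mathbf s^k$.

**Proposition 1** (The first step controls the run). *For every $k\ge0$:*

*(i) $F(\mathbf s^{k+1})\le F(\mathbf s^k)-\delta_k^2$.*

*(ii) If $\mathbf H^k\succeq\sigma\mathbf I$ with $\sigma>0$, then $\|\mathbf s^{k,j}-\mathbf s^k\|\le(1+2\Lambda/\sigma)\delta_k$ for $0\le j\le j_k$.*

*(iii) If $\mathbf s^k\ne\mathbf 0$, then $\mathbf w^k\equiv\nabla\Psi_k(\mathbf s^k)$ belongs to $\partial F(\mathbf s^k)$, and $\|\mathbf w^k\|\le(\Lambda+2d/\|\mathbf s^k\|)\delta_k$.*

For non-collinear sensors and a bounded sequence, Lemma 1 and item (ii) give a constant $C>0$ such that

$$\|\mathbf s^{k,j}-\mathbf s^k\|\le C\delta_k\qquad\text{for all large }k\text{ and all }0\le j\le j_k.\tag{4}$$

For $N=2$, the matrix $\mathbf H^k$ can be singular. The assumption in [1] that the true source is off the sensor line does not prevent this, as it places no restriction on the iterates. Appendix C covers this case. It is not needed for $N\ge3$.

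**Proposition 2** (Two sensors). *If $N=2$ and $\{\mathbf s^k\}$ is bounded, then either (4) holds for some $C>0$, or the sequence converges to a global minimizer of $F$.*

**Proof of Theorem 1.** For items (i) and (ii) we may assume (4), since global minimizers are critical. By Proposition 1(i), $F(\mathbf s^k)$ decreases to some $F^*\ge0$, and $\delta_k\to0$. If $F(\mathbf s^k)=F^*$ for some $k$, then $\delta_l=0$ for all $l\ge k$, and the sequence is constant from $k$ on.

*Item (i).* We may assume that $a_k\equiv F(\mathbf s^k)-F^*>0$ for all $k$. By (4), $\|\mathbf s^{k+1}-\mathbf s^k\|\to0$. If all limit points are sensors, they are finite in number, and a bounded sequence with vanishing steps and finitely many limit points converges.

Otherwise, let $\bar{\mathbf s}$ be a limit point that is not a sensor, so that $F(\bar{\mathbf s})=F^*$. Take a closed ball $U$ of radius $\epsilon$ about $\bar{\mathbf s}$ that contains no sensor and on which the Łojasiewicz inequality holds. By Proposition 1(iii), there is $c'>0$ such that $a_k^\theta\le c'\delta_k$ whenever $\mathbf s^k\in U$. For all large such $k$, the concavity of $t\mapsto t^{1-\theta}$, Proposition 1(i) and (4) yield

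$$a_k^{1-\theta}-a_{k+1}^{1-\theta}\ge(1-\theta)\frac{\delta_k^2}{a_k^\theta}\ge\gamma\|\mathbf s^{k+1}-\mathbf s^k\|,\qquad\gamma\equiv\frac{1-\theta}{c'C}.\tag{5}$$

Choose a large $K$ with $\|\mathbf s^K-\bar{\mathbf s}\|+a_K^{1-\theta}/\gamma<\epsilon$. Summing (5) shows inductively that $\mathbf s^k\in U$ for all $k\ge K$, and that $\sum_{k\ge K}\|\mathbf s^{k+1}-\mathbf s^k\|\le a_K^{1-\theta}/\gamma$. Hence the sequence converges.

*Item (ii).* If $\mathbf s^*\ne\mathbf 0$, then $\mathbf w^k\to\mathbf 0$ by Proposition 1(iii). Since the graph of $\partial F$ is closed, $\mathbf s^*$ is critical.

Now let $\mathbf s^*=\mathbf 0$. Differentiating (1) gives

$$\nabla q_k(\mathbf 0)=\sum_{i=2}^N\left(d_i\mathbf u_i^k-\mathbf p_i-(\mathbf p_i^T\mathbf u_i^k)\mathbf u_1^k\right).\tag{6}$$

When $\mathbf u_i^k=\mathbf p_i/r_i$ for all $i\ge2$, this equals $\mathbf g-R\mathbf u_1^k$. We distinguish two cases.

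(a) *Some $\mathbf s^k$ equals $\mathbf 0$.* Then $F(\mathbf s^k)=F^*$, so $\delta_k=0$ and the sequence stays at $\mathbf 0$. By (3) and (6), $\|\mathbf g-R\mathbf e\|\le d$, and thus $\|\mathbf g\|\ge R-d$. If (E) fails, then also $\|\mathbf g\|\le|R-d|$, and $\mathbf 0$ is critical by Lemma 2.

(b) *No $\mathbf s^k$ equals $\mathbf 0$.* Apply (3) to the last inner step, in which $\mathbf x=\mathbf s^{k+1}$ and $\boldsymbol\xi=\mathbf u_1^{k+1}$. By (4), $\mathbf y^{k,j_k-1}\to\mathbf 0$. Moreover, $L^k$ and $\mathbf H^k$ are bounded, and $\mathbf u_i^k\to\mathbf p_i/r_i$ for $i\ge2$. Therefore (3) and (6) give

$$R\mathbf u_1^k-d\,\mathbf u_1^{k+1}\to\mathbf g.$$

The left-hand side has norm at least $|R-d|$, so $\|\mathbf g\|\ge|R-d|$. Its average over $0\le k<K$ also tends to $\mathbf g$, and equals

$$\frac{R-d}{K}\sum_{k<K}\mathbf u_1^k+O(1/K).$$

So $\|\mathbf g\|\le|R-d|$. Equality follows, and $\mathbf 0$ is critical by Lemma 2.

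*Item (iii).* Suppose that (E) holds. If $\mathbf s^k=\mathbf 0$, then (3) and (6) give $\delta_k=0$, so $\mathbf s^{k+1}=\mathbf 0$. By Lemma 2, this point is not critical. □

## 4. A counterexample to the printed statement

Take $\mathbf e=\mathbf e_1$, as in [1]. For $0<\varepsilon<1$, let

$$\mathbf p_1=(0,0),\quad\mathbf p_2=(-1,0),\quad\mathbf p_3=(0,1),\qquad d_2=1-\varepsilon,\quad d_3=1+\varepsilon.$$

These data satisfy the assumptions of [1], and arise from a source at or near $\mathbf p_1$ with small noise when $\varepsilon$ is small. Here $R=d=2$ and $\mathbf g=(\varepsilon,\varepsilon)$, so

$$\|\mathbf g-R\mathbf e\|^2=4-4\varepsilon+2\varepsilon^2<d^2.$$

Thus (E) holds, and T-NAM started at $\mathbf p_1$ never moves, whatever the numbers $j_k$. Yet by (A.1) below, $F$ is continuously differentiable near $\mathbf p_1$, with $\nabla F(\mathbf p_1)=(\varepsilon,\varepsilon)\ne\mathbf 0$.

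The failure occurs on an open set of starting points. Let $\mathbf s^0\ne\mathbf 0$ be small, with direction close to $\mathbf e_1$. Then both $\|L^0\mathbf s^0-\nabla q_0(\mathbf s^0)\|$ and $\|\nabla q_0(\mathbf 0)\|$ are less than $d$. By (3), $\mathbf s^{0,1}=\mathbf y^{0,1}=\mathbf 0$, and all later iterates vanish.

**Remark 2.** The proof in [1] relies on the inclusion $\partial_{\mathbf s}\Psi(\mathbf s^*,\mathbf u^*)\subseteq\partial F(\mathbf s^*)$, and omits the case $\mathbf s^*=\mathbf p_1$ as similar to the one treated. In the example, the left-hand side is a disc of radius $2$ and the right-hand side is a single point. The remedy in Corollary 1(a) parallels the classical way of moving Weiszfeld's method off a non-optimal anchor along a steepest descent direction (see [10]).

## 5. Conclusion

Measuring each FISTA run by its first step reduces the convergence of bounded T-NAM sequences, for non-collinear sensors, to the classical argument for analytic descent methods. The growth rule for the inner iterations is unnecessary. Under Assumption 1, the limit can fail to be critical only by a stop at the reference sensor under condition (E), and one choice of the default vector rules this out.

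## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For a unit vector $\mathbf x$,

$$\mathbf x^T\mathbf H^k\mathbf x=2\sum_{i=2}^N\left(1+(\mathbf x^T\mathbf u_i^k)(\mathbf x^T\mathbf u_1^k)\right).$$

Each summand lies in $[0,2]$, and equals $1$ when $\mathbf x\perp\mathbf u_1^k$. This proves the first claim.

Suppose that no $\sigma>0$ exists. By compactness, there are a limit point $(\mathbf s,\mathbf u)$ of $\{(\mathbf s^k,\mathbf u^k)\}$, or a term of this sequence, and a unit vector $\mathbf x$ for which all summands vanish. This forces $\mathbf u_i=\pm\mathbf x$ for $i=1,\dots,N$. The relations $\mathbf s^k-\mathbf p_i=\pm\|\mathbf s^k-\mathbf p_i\|\mathbf u_i^k$ pass to the limit. Hence all sensors lie on the line $\mathbf s+\mathbb R\mathbf x$, a contradiction. □

**Proof of Lemma 2.** As $\mathbf s\to\mathbf 0$ with $\mathbf s\neq\mathbf 0$, we have $f_i(\mathbf s)=r_i-d_i-\mathbf p_i^T\mathbf s/r_i-\|\mathbf s\|+O(\|\mathbf s\|^2)$ and $\nabla f_i(\mathbf s)=-\mathbf p_i/r_i-\mathbf s/\|\mathbf s\|+O(\|\mathbf s\|)$. Therefore

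$$\begin{aligned}F(\mathbf s)&=F(\mathbf 0)+\mathbf g^T\mathbf s-(R-d)\|\mathbf s\|+O(\|\mathbf s\|^2),\\ \nabla F(\mathbf s)&=\mathbf g-(R-d)\,\mathbf s/\|\mathbf s\|+O(\|\mathbf s\|).\end{aligned}\tag{A.1}$$

If $\|\mathbf g\|=|R-d|$, then $\mathbf g=(R-d)\mathbf v$ for some unit vector $\mathbf v$, and $\nabla F(t\mathbf v)\to\mathbf 0$ as $t\downarrow0$. If $\|\mathbf g\|\le d-R$, then $\mathbf 0$ is a Fréchet sub-gradient at $\mathbf 0$. In both cases $\mathbf 0$ is critical.

Suppose that $\kappa\equiv\|\mathbf g\|-|R-d|>0$. The gradients at small non-zero points have norm at least $\kappa/2$. The slope of $F$ at $\mathbf 0$ in the direction $-\mathbf g/\|\mathbf g\|$ is at most $-\kappa$, so every Fréchet sub-gradient at $\mathbf 0$ has norm at least $\kappa$. Hence $\mathbf 0\notin\partial F(\mathbf 0)$. □

## Appendix B. Proof of Proposition 1

Fix $k$. Write $\mathbf x_j=\mathbf s^{k,j}$ and $\mathbf y_j=\mathbf y^{k,j}$, and drop the index $k$ from $L$, $\mathbf H$, $T$ and $\delta$.

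The point $T(\mathbf y)$ minimizes the $L$-strongly convex function

$$Q(\mathbf x)=\Psi_k(\mathbf x)+\tfrac12(\mathbf x-\mathbf y)^T(L\mathbf I-\mathbf H)(\mathbf x-\mathbf y),$$

and $\Psi_k\le Q\le\Psi_k+\frac L2\|\cdot-\mathbf y\|^2$. This gives the basic inequality of [2]: for all $\mathbf x$ and $\mathbf y$,

$$\Psi_k(T(\mathbf y))+\tfrac L2\|T(\mathbf y)-\mathbf x\|^2\le\Psi_k(\mathbf x)+\tfrac L2\|\mathbf y-\mathbf x\|^2.\tag{B.1}$$

*Item (i).* Since $\|\mathbf y_{j+1}-\mathbf x_{j+1}\|\le\|\mathbf x_{j+1}-\mathbf x_j\|$, taking $(\mathbf x,\mathbf y)=(\mathbf x_j,\mathbf y_j)$ in (B.1) shows that $\Psi_k(\mathbf x_j)+\frac L2\|\mathbf y_j-\mathbf x_j\|^2$ is non-increasing in $j$. Also $\mathbf y_1=\mathbf x_1$, because $t_0=1$. Together with (B.1) at $\mathbf x=\mathbf y=\mathbf x_0$, this gives

$$\Psi_k(\mathbf x_j)\le\Psi_k(\mathbf x_1)\le\Psi_k(\mathbf x_0)-\tfrac L2\delta^2\qquad(j\ge1).\tag{B.2}$$

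Now use (2) and $L\ge2$.

*Item (ii).* By (3), the vector $(L\mathbf I-\mathbf H)(\mathbf x_0-\mathbf x_1)$ is a sub-gradient of $\Psi_k$ at $\mathbf x_1$. Its norm is at most $\Lambda\delta$. For $j\ge1$, (B.2) and strong convexity give

$$0\ge\Psi_k(\mathbf x_j)-\Psi_k(\mathbf x_1)\ge-\Lambda\delta\|\mathbf x_j-\mathbf x_1\|+\tfrac\sigma2\|\mathbf x_j-\mathbf x_1\|^2.$$

Hence $\|\mathbf x_j-\mathbf x_1\|\le2\Lambda\delta/\sigma$, and the claim follows.

*Item (iii).* Let $\boldsymbol\xi$ be given by (3) for the first step. Then

$$\mathbf w^k=L(\mathbf x_0-\mathbf x_1)+d\left(\frac{\mathbf x_0}{\|\mathbf x_0\|}-\boldsymbol\xi\right).$$

The norm bound follows from

$$\big\|\mathbf x_0-\|\mathbf x_0\|\boldsymbol\xi\big\|=\big\|\mathbf x_0-\mathbf x_1+(\|\mathbf x_1\|-\|\mathbf x_0\|)\boldsymbol\xi\big\|\le2\delta.$$

By (2), $\nabla F(\mathbf s)=\nabla_{\mathbf s}\Psi(\mathbf s,\bar{\mathbf u}(\mathbf s))$ whenever $\mathbf s$ is not a sensor. So $\mathbf w^k=\nabla F(\mathbf s^k)$ unless $\mathbf s^k=\mathbf p_i$ for some $i\ge2$. In that case $\bar{\mathbf u}(\mathbf p_i-t\mathbf e)\to\mathbf u^k$ as $t\downarrow0$. Thus $\nabla F(\mathbf p_i-t\mathbf e)\to\mathbf w^k$, and $\mathbf w^k\in\partial F(\mathbf p_i)$. □

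## Appendix C. Proof of Proposition 2

We first recall a known property of FISTA [2,6], in the notation of Appendix B.

**Lemma C.** *If $\mathbf x^*$ minimizes $\Psi_k$, then $\|\mathbf s^{k+1}-\mathbf x^*\|\le\|\mathbf s^k-\mathbf x^*\|$.*

**Proof.** Put $\mathbf z_j=\mathbf x_j+t_j(\mathbf y_j-\mathbf x_j)$, so that $\mathbf x_{j+1}=(1-1/t_j)\mathbf x_j+\mathbf z_{j+1}/t_j$. Apply (B.1) with $\mathbf y=\mathbf y_j$ and $\mathbf x=(1-1/t_j)\mathbf x_j+\mathbf x^*/t_j$, and multiply by $t_j^2=t_{j+1}^2-t_{j+1}$. By convexity, the quantity

$$(t_j^2-t_j)\left(\Psi_k(\mathbf x_j)-\Psi_k(\mathbf x^*)\right)+\tfrac L2\|\mathbf z_j-\mathbf x^*\|^2$$

is non-increasing in $j$. So every $\mathbf z_j$ lies in the ball of radius $\|\mathbf x_0-\mathbf x^*\|$ about $\mathbf x^*$. By induction, so does every $\mathbf x_j$. □

**Proof of Proposition 2.** Write $r=r_2$ and $f=f_2$. Then $f=r-d-h$, where

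$$h(\mathbf s)\equiv r+\|\mathbf s\|-\|\mathbf s-\mathbf p_2\|\in[0,2r].$$

The sets $D=\{h=0\}$ and $D'=\{h=2r\}$ are the closed outward rays of the sensor line, starting at $\mathbf p_1$ and $\mathbf p_2$ respectively.

For $\mathbf s^k\notin D\cup D'$, the unit vectors $\mathbf v_1=\mathbf u_1^k$ and $\mathbf v_2=-\mathbf u_2^k$ are distinct. Write $\mathbf v_1=\alpha\mathbf a-\beta\mathbf b$ and $\mathbf v_2=\alpha\mathbf a+\beta\mathbf b$, with $\mathbf a,\mathbf b$ orthonormal, $\beta>0$ and $\alpha^2+\beta^2=1$. Then

$$\mathbf H^k=2\mathbf I-2\alpha^2\mathbf a\mathbf a^T+2\beta^2\mathbf b\mathbf b^T.$$

Its smallest eigenvalue is $2\beta^2$, with eigenvector $\mathbf a$. Its largest is $\mu\equiv2+2\beta^2$, with eigenvector $\mathbf b$.

*Step 1: reduction.* If $F(\mathbf s^k)$ attains its limit, then $\delta_k=0$ eventually, and (4) holds. If no limit point lies in $D\cup D'$, then $\beta$ is eventually bounded away from zero, and (4) follows from Proposition 1(ii).

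Otherwise, there is a limit point $\bar{\mathbf s}\in D\cup D'$ with $F(\mathbf s^k)>F(\bar{\mathbf s})$ for all $k$. Such a point is not a local maximizer of $F$. Every point of $D'$ is a local maximizer, and so is every point of $D$ when $d<r$. Hence $\bar{\mathbf s}\in D$ and $d\ge r$.

Now $|f|=d-r+h$, so $h_k\equiv h(\mathbf s^k)$ is positive and decreases to $0$. All limit points lie on the ray $D$, which consists of global minimizers. It remains to prove that $\rho_k\equiv\|\mathbf s^k\|$ converges.

Fix $k$ with $h_k<r$. Abbreviate $\rho=\rho_k$, $\mathbf H=\mathbf H^k$, $f=f(\mathbf s^k)$ and $\mathbf w=\nabla F(\mathbf s^k)=-2\beta|f|\mathbf b$.

*Step 2: outward movement.* We claim that

$$\rho_{k+1}\le\rho\left(1+\|\mathbf w\|/d\right).\tag{C.1}$$

Let $\mathbf x^*$ be the minimizer of $\Psi_k$. By Lemma C, $\rho_{k+1}\le\|\mathbf x^*\|+\|\mathbf s^k-\mathbf x^*\|$, which settles the case $\mathbf x^*=\mathbf 0$. Otherwise, write $\mathbf x^*=\tau\boldsymbol\xi$ with $\tau>0$ and $\|\boldsymbol\xi\|=1$. The optimality condition is

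$$\mathbf w+\mathbf H(\mathbf x^*-\mathbf s^k)+\boldsymbol\eta=\mathbf 0,\qquad\boldsymbol\eta\equiv d(\boldsymbol\xi-\mathbf v_1).\tag{C.2}$$

Solving for $\boldsymbol\xi$ gives

$$\boldsymbol\xi=\frac{2\beta^2\rho+d}{2\beta^2\tau+d}\,\alpha\mathbf a-\frac{\mu\rho+d-2|f|}{\mu\tau+d}\,\beta\mathbf b.$$

Since $|f|\le\rho+d$, both fractions would have modulus less than $1$ if $\tau>\rho$. This contradicts $\|\boldsymbol\xi\|=1$, so $\tau\le\rho$.

Next, $\boldsymbol\eta^T(\mathbf x^*-\mathbf s^k)=d(\tau+\rho)(1-\boldsymbol\xi^T\mathbf v_1)\ge0$. By (C.2),

$$\|\boldsymbol\eta\|^2/\mu\le\boldsymbol\eta^T\mathbf H^{-1}\boldsymbol\eta\le-\boldsymbol\eta^T\mathbf H^{-1}\mathbf w=-\boldsymbol\eta^T\mathbf w/\mu.$$

Thus $\|\boldsymbol\eta\|\le\|\mathbf w\|$, and (C.1) follows from

$$\|\mathbf x^*\|+\|\mathbf s^k-\mathbf x^*\|\le\tau+\rho\|\mathbf v_1-\boldsymbol\xi\|+(\rho-\tau).$$

*Step 3: a monotone quantity.* Below, $c_1,c_2,c_3$ are positive constants independent of $k$. Proposition 1(iii) and boundedness give $\rho\|\mathbf w\|\le c_1\delta_k$. By Proposition 1(i),

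$$|f|\,(h_k-h_{k+1})\ge F(\mathbf s^k)-F(\mathbf s^{k+1})\ge\frac{\rho^2\|\mathbf w\|^2}{c_1^2}=\frac{2\beta|f|\rho^2\|\mathbf w\|}{c_1^2}.$$

The law of cosines gives $h_k(2r-h_k)=4\beta^2\rho\|\mathbf s^k-\mathbf p_2\|$, so $\sqrt{h_k}\le c_2\beta$. Consequently,

$$\sqrt{h_k}-\sqrt{h_{k+1}}\ge\frac{h_k-h_{k+1}}{2\sqrt{h_k}}\ge\frac{\rho^2\|\mathbf w\|}{c_1^2c_2}.$$

Since $\|\mathbf w\|\le2(r+d)$, squaring (C.1) yields

$$\rho_{k+1}^2\le\rho_k^2+c_3\left(\sqrt{h_k}-\sqrt{h_{k+1}}\right).$$

Thus $\rho_k^2+c_3\sqrt{h_k}$ is eventually non-increasing. As $h_k\to0$, the sequence $\{\rho_k\}$ converges. □

## References

[1] E. Gur, A. Amar, S. Sabach, Direct, fast and convergent solvers for the non-convex and non-smooth TDoA localization problem, Digit. Signal Process. 139 (2023) 104074.

[2] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.

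[3] E. Gur, S. Sabach, S. Shtern, Convergent nested alternating minimization algorithms for nonconvex optimization problems, Math. Oper. Res. 48 (2023) 53–77.

[4] E. Gur, S. Sabach, S. Shtern, Nested alternating minimization with FISTA for non-convex and non-smooth optimization problems, J. Optim. Theory Appl. 199 (2023) 1130–1157.

[5] A. Repetti, Y. Wiaux, Variable metric forward-backward algorithm for composite minimization problems, arXiv:1907.11486.

[6] O. Fercoq, Z. Qu, Adaptive restart of accelerated gradient methods under local quadratic growth condition, arXiv:1709.02300.

[7] A. Chambolle, C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", J. Optim. Theory Appl. 166 (2015) 968–982.

[8] S. Łojasiewicz, Ensembles semi-analytiques, IHÉS lecture notes, 1965.

[9] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

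[10] A. Beck, S. Sabach, Weiszfeld's method: old and new results, J. Optim. Theory Appl. 164 (2015) 1–40.
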